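# Independence of UIP from the Calculus of Cumulative Inductive Constructions with Equality in Prop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Coq, the equality type of every type belongs to the impredicative sort Prop and may be eliminated into every sort. The groupoid model, which is the usual reference for the unprovability of uniqueness of identity proofs (UIP), does not interpret this rule. We study the predicative calculus of cumulative inductive constructions (pCuIC) extended with inductive propositions, singleton elimination and the sort Set, in a presentation with eliminators and typed conversion.

In ZFC with infinitely many inaccessible cardinals, we build a model of this calculus in which function extensionality holds and both Prop and Set are univalent. Hence UIP is unprovable, and a variant of the model shows that it is irrefutable. We also show that the calculus refutes univalence for each of its other sorts.

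## 1 Introduction

We give a groupoid model for the calculus pCuIC of Timany and Sozeau [TS], extended with the inductive propositions that their set-theoretic model leaves out. The most important of these is equality:

```
Inductive eq (A : Type) (x : A) : A -> Prop := eq_refl : eq A x x.
```

However large $A$ is, the type $x=y$ lies in Prop, and singleton elimination allows it to be eliminated into any sort.

The model of [TS] validates UIP, which raises the question whether UIP is a theorem. The expected answer is no, because of the groupoid model of Hofmann and Streicher [HS]. But that model does not interpret the declaration above. If Prop consists of truth values, equality in Prop forces UIP. So does excluded middle, since it implies proof irrelevance [BB]. Shulman [Sh] pointed out that, under univalence, Coq's Prop cannot be read as a universe of mere propositions. Homotopical developments avoid the difficulty by changing the typing rules so that the size of indices counts [BG+]. To our knowledge, no model of the unchanged rules has been given in which UIP fails.

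Realizability provides proof-relevant impredicative sorts, but its usual models validate UIP [Lu, Ge]. Uemura [Ue] and Speight [Sp] obtain impredicative universes containing higher types, without requiring the identity types of large types to be small. The closest work is van den Berg's [vdB]. His paths are coded by realizers, and he obtains an impredicative univalent universe of sets. His computation rules are propositional, and he does not construct a hierarchy above that universe.

That hierarchy is the main obstacle here. Each $\mathsf{Type}_i$ needs enough paths to classify families with nontrivial transport, yet its own equality types must fit into Prop. Theorem 1.2 shows that univalent universes cannot do this.

### 1.1 Contributions

Section 2 defines the extended calculus, which we call pCuIC⁺. Its sort $\mathsf{Type}_0$ is the first one that has Prop as an element. As in Coq, Set lies below it. We consider three principles, all stated with `eq`:

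- UIP is $\Pi A:\mathsf{Type}_0.\,\Pi x:A.\,\Pi e:x=x.\ e=\mathsf{refl}$.
- FE says, at every sort, that the canonical map $(f=g)\to\Pi x.\,f\,x=g\,x$ is an equivalence.
- UA($s$) says that the canonical map $(A=B)\to(A\simeq B)$ is an equivalence for all $A,B:s$.

An equivalence is a map with a left and a right inverse.

**Theorem 1.1.** Assume ZFC with infinitely many inaccessible cardinals.

1. pCuIC⁺ is consistent with FE, UA(Prop) and UA(Set) together.
2. UIP is neither provable nor refutable in pCuIC⁺, even from FE.

**Theorem 1.2.** For every $i$, pCuIC⁺ proves $\mathrm{UA}(\mathsf{Type}_i)\to\mathsf{False}$.

Thus, under the assumption of Theorem 1.1, univalence is consistent for exactly two sorts.

The model interprets types as groupoids in which an arrow is determined by its endpoints and a program. The predicative sorts are disjoint unions of *charts*, which adapt the local universes of Lumsdaine and Warren [LW]. Subtyping is literal inclusion, as in [TS]. We also cover impredicative Set, and non-uniform parameters of any size, for which [TS] does not establish the required size bound.

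Our theorems concern the calculus of Section 2. We do not treat guarded fixpoints, nested or coinductive types, SProp, or untyped conversion.

## 2 pCuIC⁺

### 2.1 Basic constructions

The judgements are $\Gamma\vdash t:A$, $\ \Gamma\vdash t\equiv t':A$ and $\Gamma\vdash A\preceq B$, always in a well-formed context. The sorts satisfy

$$\mathsf{Prop},\mathsf{Set}:\mathsf{Type}_0,\qquad \mathsf{Type}_i:\mathsf{Type}_{i+1},\qquad \mathsf{Prop}\preceq\mathsf{Set}\preceq\mathsf{Type}_0\preceq\mathsf{Type}_1\preceq\cdots$$

We call Prop and Set *small*. If $A:s_1$ and $x:A\vdash B:s_2$, then $\Pi x:A.B$ has sort $s_2$, provided that $s_2$ is small or $s_1\preceq s_2$. The calculus with predicative Set is a subsystem.

The remaining basic rules are those of [TS]. They cover variables, abstraction $\lambda x:A.t$, unannotated application, local definitions, congruence, and the equalities β, δ, ζ and η. Subtyping is transitive and contains equality. It compares products with equal domains covariantly, and both typing and equality are closed under subsumption. We add antisymmetry, which generalizes the rule Ind-Eq of [TS]: if $A,B:s$ and $A\preceq B\preceq A$, then $A\equiv B:s$.

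### 2.2 Inductive types and their eliminators

A block $D$ is declared in a context. It has a sort $s$, a telescope $p:P$ of parameters, and finitely many names $d$, each with a telescope $z:Z_d$ of indices. Each $d$ has finitely many constructors

$$c:\Pi p:P.\,\Pi x:X_c.\ (\Pi y:Y_{c1}.\,d_{c1}\,q_{c1}\,w_{c1})\to\cdots\to(\Pi y:Y_{cm}.\,d_{cm}\,q_{cm}\,w_{cm})\to d\,p\,u_c .$$

The telescopes $X_c,Y_{ck}$, the parameters $q_{ck}$ and the indices $w_{ck},u_c$ are well typed and do not mention the names being defined. There is no size condition on $P$ or $Z_d$. A block is declared to be of one of two kinds.

- A *plain* block has all types of $X_c$ in $s$. If $s$ is not small, the types of $Y_{ck}$ are also in $s$. It eliminates into every sort.
- A *squashed* block has a small sort and no size condition. It eliminates into small sorts.

Then $D.d:\Pi p\,z.\,s$, and $D.c$ has the displayed type. Suppose we have motives $Q_d:\Pi p\,z.\,D.d\,p\,z\to s'$, for a permitted sort $s'$, and cases

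$$h_c:\Pi p\,x\,f.\ \big(\Pi y.\,Q_{d_{ck}}\,q_{ck}\,w_{ck}\,(f_k\,y)\big)_k\to Q_d\,p\,u_c\,(D.c\,p\,x\,f).$$

Then $\mathsf{Elim}_d(Q;h):\Pi p\,z\,t.\,Q_d\,p\,z\,t$. It respects equality in $Q$ and $h$, and for well-typed $p,x,f$,

$$\mathsf{Elim}_d(Q;h)\,p\,u_c\,(D.c\,p\,x\,f)\equiv h_c\,p\,x\,f\,\big(\lambda y.\,\mathsf{Elim}_{d_{ck}}(Q;h)\,q_{ck}\,w_{ck}\,(f_k\,y)\big)_k. \tag{ι}$$

**Example 2.1.** The types `eq`, `False`, `and` and `Acc` are plain blocks in Prop, while `ex` is squashed. The type `bool` is a plain block in Set.

### 2.3 Cumulativity

Let $D,D'$ be blocks of the same kind, with the same names $d,c,d_{ck}$. Their sorts may differ. Suppose there are a telescope $P_0$ and terms $q^0_{ck}$ such that

$$\begin{aligned}
p:P_0&\vdash p:P,\quad p:P',\quad Z_d\preceq Z'_d,\quad X_c\preceq X'_c,\\
p:P_0,\,x:X_c&\vdash u_c\equiv u'_c:Z'_d,\quad Y_{ck}\equiv Y'_{ck},\\
p:P_0,\,x:X_c,\,y:Y_{ck}&\vdash q^0_{ck}:P_0,\quad q_{ck}\equiv q^0_{ck}:P,\quad q'_{ck}\equiv q^0_{ck}:P',\quad w_{ck}\equiv w'_{ck}:Z'_{d_{ck}}[q^0_{ck}/p].
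\end{aligned}$$

Telescopes are compared componentwise. Then, for $p:P_0$ and for $z,x,f$ well typed for $D$,

$$D.d\,p\,z\preceq D'.d\,p\,z,\qquad D.c\,p\,x\,f\equiv D'.c\,p\,x\,f:D'.d\,p\,u_c .$$

**Remark 2.2.** The choice $P_0=P$ corresponds to the rule Ind-leq of [TS]. Our eliminators differ from theirs in receiving the indices as arguments, as Coq's recursors do. Our computation and constructor rules also have explicit typing premises.

Coq restricts elimination from Prop further than we do. Theorem 1.1 passes to such subsystems, and the proof of Theorem 1.2 uses only eliminations that Coq permits.

## 3 Realizability background

Let $\kappa_0<\kappa_1<\cdots$ be uncountable strongly inaccessible cardinals, and let $V_\nu$ denote the von Neumann hierarchy.

### 3.1 Values and trace encoding

A *program* is a closed untyped λ-term modulo β. Application of programs is total, there are tuples with projections $\pi_k$, and every program has a fixed point.

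A *value* is a pair $x=(x^\circ,|x|)$ of a set and a program. We define pairing and application of values by

$$\langle x,y\rangle=\big((\{0\}\times x^\circ)\cup(\{1\}\times y^\circ),\ \langle|x|,|y|\rangle\big),\qquad \varphi\,x=\big(\{w\mid(x,w)\in\varphi^\circ\},\ |\varphi|\,|x|\big).$$

Projections are defined on all values in the evident way. The set parts follow Aczel's trace encoding [Ac], as in [TS]. A proof will have an empty set part, and its program will retain its content.

A *carrier* is a set of values with an equivalence relation. Its elements are the equivalence classes. A value $x$ *represents* its class, and $|x|$ *realizes* it. A function between carriers is *tracked* if some program sends realizers of each argument to realizers of its image. Carriers are thus presentations of assemblies. When a map is given by a formula in tracked operations, we obtain its tracker by substituting their trackers in the formula.

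### 3.2 Groupoids and families

**Definition 3.1.** A *groupoid* is a carrier whose elements are the arrows of an ordinary groupoid, with tracked composition and inverse. A *dictionary* for it is a program whose projections track these two operations.

A groupoid is *locally modest* if parallel arrows with a common realizer are equal. It is a *PER* if all its arrows are identities and all its values have empty set part.

A PER amounts to a partial equivalence relation on programs. We identify objects with identity arrows and write $gh$ for $g$ followed by $h$. All functors are required to be tracked.

**Definition 3.2.** A *family* $A$ over a groupoid $\Gamma$ assigns a groupoid $A(\gamma)$ to each object $\gamma$. To each $g:\gamma\to\gamma'$ it functorially assigns an isomorphism $g\cdot{-}:A(\gamma')\to A(\gamma)$. We require one program computing a dictionary for $A(\gamma)$ from a realizer of $\gamma$, and one tracking $(g,\alpha)\mapsto g\cdot\alpha$.

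The *total groupoid* $\Gamma.A$ has arrows $(g,\alpha):(\gamma,a)\to(\gamma',g^{-1}\cdot b)$, where $g:\gamma\to\gamma'$ and $\alpha:a\to b$ lies in $A(\gamma)$. They are represented by pairs of values and composed by

$$(g,\alpha)(h,\beta)=(gh,\ \alpha\,(g\cdot\beta)).$$

A *section* of $A$ is a map $t$ such that $g\mapsto(g,t(g))$ is a functor $\Gamma\to\Gamma.A$.

Families and sections are reindexed by composing with functors. We call a family locally modest if its fibres are.

Write $A\subseteq A'$ if the values and the equivalence of $A$ are contained in those of $A'$, and the induced map on arrows is a functor. This map need not be injective. For families, we also require it to commute with the actions. This relation is a partial order. A *summand* of a groupoid is a union of connected components, with all their values.

Suppose that the families in a chain admit the same two programs. Then the union of their values and equivalences is a family with those programs. Indeed, any finitely many values and equations of the union occur at a single stage. For the same reason, local modesty passes to the union.

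### 3.3 Sums and products

Let $A$ be a family over $\Gamma$ and $B$ a family over $\Gamma.A$. The family $\Sigma(A,B)$ has fibres $A(\gamma).B(\gamma,-)$. Its action is

$$g\cdot(\alpha,\beta)=\big(g\cdot\alpha,\ (g,g\cdot a)\cdot\beta\big),\qquad a=\mathrm{src}\,\alpha .$$

The objects of $\Pi(A,B)(\gamma)$ are the sections of $B(\gamma,-)$ over $A(\gamma)$. An arrow $f\to f'$ is a tracked family $\theta_a:f(a)\to f'(a)$ such that $f(\alpha)\,(\alpha\cdot\theta_b)=\theta_a\,f'(\alpha)$ for all $\alpha:a\to b$. We record it by its *diagonal* $F(\alpha)=\theta_a f'(\alpha)$. This loses nothing, since

$$\theta_a=F(a),\qquad f'(\alpha)=F(a)^{-1}F(\alpha),\qquad f(\alpha)=F(\alpha)\,(\alpha\cdot F(b))^{-1}.$$

The diagonals are exactly the tracked maps with $F(\alpha)$ in $B(\gamma,a)$ that satisfy

$$F(\alpha\beta)=F(\alpha)\,\big(\alpha\cdot(F(b)^{-1}F(\beta))\big)\qquad(\alpha:a\to b,\ \beta:b\to c),\tag{1}$$

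including definedness of the right side. Composition, inverse and action are given by

$$(FG)(\alpha)=F(a)\,G(\alpha),\qquad F^{-1}(\alpha)=F(a)^{-1}f(\alpha),\qquad (g\cdot F)(\alpha)=(g,a)\cdot F(g^{-1}\cdot\alpha).$$

A value $\varphi$ represents $F$ if two conditions hold:

- $\varphi\,x$ represents $F(\alpha)$ whenever $x$ represents $\alpha$;
- every member of $\varphi^\circ$ is a pair whose first component is a value of $A(\gamma)$.

By choice, every tracker of $F$ is a realizer of $F$. Diagonals will let us interpret application without knowing the type of the function.

**Lemma 3.3.**

1. Σ and Π commute with reindexing, and $\Gamma.\Sigma(A,B)\cong\Gamma.A.B$. The equation $f(g)(\alpha)=t(g,\alpha)$ gives a bijection between sections $f$ of $\Pi(A,B)$ and sections $t$ of $B$.
2. Σ and Π preserve membership in $V_{\kappa_i}$. The family $\Pi(A,B)$ is locally modest if $B$ is, and $\Sigma(A,B)$ is locally modest if both $A$ and $B$ are.
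3. $\Pi(A,B)$ consists of PERs if $B$ does, and $\Sigma(A,B)$ does if both $A$ and $B$ do.
4. Π is monotone for $\subseteq$ in $B$, and Σ is monotone in both arguments. If the given inclusions are fibrewise summands, so are the resulting ones.

*Proof.* (1) Reindexing and the isomorphism follow from the formulas. The bijection is that of [HS], which sends $t$ to the transformations $\theta_a=t(g,a)$ from $f(\gamma)$ to $g\cdot f(\gamma')$. Since $(g,\alpha)=(g,a)(\gamma',g^{-1}\cdot\alpha)$, the diagonal of $\theta$ is $t(g,-)$. Trackers correspond by currying.

(2) The size claim follows from inaccessibility. If parallel arrows $F,G$ have a common realizer, then so do the parallel arrows $F(a),G(a)$. Hence these agree for all objects $a$, and $F=G$. For Σ, compare first components and then second components.

(3) If every $\varphi\,x$ has empty set part, then $\varphi^\circ=\emptyset$. A transformation whose components are identities is an identity. The case of pairs is immediate.

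(4) Functors commuting with the actions preserve equation (1) and the displayed operations. For the last claim, an arrow belongs to a summand as soon as its source does. Apply this to each $F(\alpha)$, or to each component of a pair. ∎

### 3.4 Squashing and fixpoints

For a groupoid $G$, the PER $\|G\|$ has the values $(\emptyset,|x|)$, where $x$ is a value of $G$. Its equivalence is generated by relating $(\emptyset,|x|)$ to $(\emptyset,|y|)$ whenever $x$ and $y$ represent arrows in the same component. Dropping set parts gives a surjective functor $\mathrm{sq}:G\to\|G\|$.

For a family $G$, put $g\cdot\mathrm{sq}(\alpha)=\mathrm{sq}(g\cdot\alpha)$. This is well defined, because the action preserves components and sends arrows with a common realizer to arrows with a common realizer. Squashing is monotone, and it commutes with reindexing and with unions of chains.

**Lemma 3.4.** Let $Q$ be a family of PERs over $\Gamma.\|G\|$. Every section $t$ of its reindexing to $\Gamma.G$ descends to a unique section of $Q$, with the same tracker.

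*Proof.* Since PERs have only identity arrows, $t(g,\alpha)=t(\gamma,a)$, where $(\gamma,a)$ is the source of $(g,\alpha)$. For $\alpha:a\to b$, the arrow $(\gamma,\mathrm{sq}\,\alpha)$ is an identity, so $t(\gamma,a)=t(\gamma,b)$. If $\alpha$ and $\alpha'$ share a realizer, then $t(\gamma,\alpha)$ and $t(\gamma,\alpha')$ share a realizer in the same PER, so they agree. Thus $t$ descends. The result is functorial because composable pairs in $\Gamma.\|G\|$ lift to composable pairs in $\Gamma.G$. ∎

A *container* on a groupoid $I$ consists of a family $A$ over $I$, a family $B$ over $I.A$, and a functor $r:I.A.B\to I$ (compare [AG+]). It acts on families $X$ over $I$ by

$$CX=\Sigma(A,\Pi(B,X\circ r)).$$

Put $\Phi X=CX$ in the plain case and $\Phi X=\|CX\|$ in the squashed case.

**Lemma 3.5.** Every container has a family $W=\Phi W$ with the following properties. Here $\sup:CW\to W$ is the identity in the plain case and $\mathrm{sq}$ in the squashed case.

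1. Let $Q$ be a family over $I.W$, consisting of PERs in the squashed case. Let $h(i,a,\varphi,\psi)$ be a section of $Q(i,\sup\langle a,\varphi\rangle)$, where $\psi:\Pi_b\,Q(r(i,a,b),\varphi\,b)$. Then $Q$ has a section $R$ with
$$R(i,\sup\langle a,\varphi\rangle)=h\big(i,a,\varphi,\lambda b.\,R(r(i,a,b),\varphi\,b)\big).$$
2. Let $(A_0,B_0,r_0)$ be a container on $I_0$, and let $j:I_0\to I$ be a functor with $A_0\subseteq A\circ j$. Suppose that $B_0$ and $j\circ r_0$ are the reindexings of $B$ and $r$ along $I_0.A_0\to I.A$. Then $W_0\subseteq W\circ j$, compatibly with $\sup$. Equality holds if $A_0=A\circ j$.
3. $W$ is locally modest if $A$ is. It consists of PERs if $A$ does, and always in the squashed case. If $I$ and the container lie in $V_{\kappa_n}$, so does $W$.

*Proof.* Let $X_0$ be empty, let $X_{\xi+1}=\Phi X_\xi$, and take unions at limits. The chain increases by monotonicity. A fixed program $K$ turns programs for $X$ into programs for $\Phi X$. By induction, a fixed point of $K$ serves for every $X_\xi$, so the unions are families.

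Take an infinite regular cardinal $\mu$ exceeding the number of values in every $B(i,a)$. A value of $\Pi(B,X_\mu\circ r)$ has fewer than $\mu$ outputs. These are subject to fewer than $\mu$ conditions, namely preservation of equivalence and the instances of (1). All these outputs and conditions occur at some stage below $\mu$. The same applies to the equivalence of two values. Hence $\Phi X_\mu=X_\mu$, and we put $W=X_\mu$.

For (1), define sections $R_\xi$ of the reindexing of $Q$ to $I.X_\xi$. At successors, use the displayed equation with $R_\xi$ on the right, together with Lemma 3.4 in the squashed case. By induction these sections are compatible, and they are all tracked by the fixed-point program that solves that equation. They therefore glue at limits. The equality $R_{\mu+1}=R_\mu$ is the required equation.

Parts (2) and (3) follow by induction on $\xi$ from Lemma 3.3. For the size bound, choose $\mu<\kappa_n$. ∎

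## 4 The model and consistency of pCuIC⁺

A derivation mentions finitely many sorts. We fix $N$ and interpret derivations that mention $\mathsf{Type}_i$ only for $i<N$.

### 4.1 Modeling the sorts

An *interface* for an isomorphism $e:A'\to A$ is a program whose projections give a dictionary for $A$ and trackers for $e$ and $e^{-1}$. Conjugation then gives a dictionary for $A'$. Hence interfaces for composites and inverses can be computed from interfaces.

A *chart* is a triple $L=(\tau,G,E)$, where $\tau$ is a tag, $G$ is a locally modest groupoid, and $E$ is a locally modest family over $G$.

**Definition 4.1.** For an ordinal $\nu$, the carrier $U_\nu$ has two kinds of values.

- $((0,e),n)$, where $e:A'\to A$ is an isomorphism of PERs and $\pi_1n$ is an interface for $e$. This represents an arrow $A\to A'$. These values form the part $\mathbb S$.
- $((L,g),n)$, where $L=(\tau,G,E)\in V_\nu$ is a chart and $g$ is an arrow of $G$. Here $\pi_1n$ is an interface for $g\cdot{-}$, $\pi_2n$ is a dictionary for $G$, and $\pi_3n$ realizes $g$.

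Values are equivalent when their set parts agree. Composition takes place within $\mathbb S$ or within a single chart. The family $\mathrm{El}$ is tautological over $\mathbb S$ and is $E$ over the chart $(\tau,G,E)$.

**Lemma 4.2.** $U_\nu$ is a locally modest groupoid, and $\mathrm{El}$ is a locally modest family over it. For $\nu\le\nu'$, the groupoid $U_\nu$ is a summand of $U_{\nu'}$. If $\nu<\kappa_i$, then $U_\nu$ and $\mathrm{El}$ lie in $V_{\kappa_i}$. Every family of PERs is $\mathrm{El}\circ A$ for a unique functor $A$ into $\mathbb S$.

*Proof.* To compose or invert realizers, operate on the interfaces, keep the dictionary $\pi_2n$, and use that dictionary on the third components. This program is also correct on $\mathbb S$, where the last two components are unconstrained. The programs for $\mathrm{El}$ are read from the interface.

Parallel arrows both lie in $\mathbb S$ or both lie in the same chart. In the first case a tracker determines the map of PERs. In the second case $\pi_3n$ determines the arrow, because $G$ is locally modest.

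The claims about summands and size are immediate. Finally, the programs of a family of PERs compute interfaces for its action, so they track $g\mapsto(g\cdot{-})$. ∎

Put $[\![\mathsf{Prop}]\!]=[\![\mathsf{Set}]\!]=\mathbb S$, $\ [\![\mathsf{Type}_i]\!]=U_{\kappa_i}$ and $U=U_{\kappa_N}$. The *code* of a sort $s$ is the unique arrow of the chart $(\mathsf{sort},1,[\![s]\!])$. It lies in $U_{\kappa_0}$ for small $s$, and in $U_{\kappa_{i+1}}$ for $s=\mathsf{Type}_i$.

### 4.2 Modeling products and inductive types

An inductive type can be much smaller than its parameters, so its code must not record them. We use the tree obtained by unfolding its container. The resulting size argument, which counts only what is reachable by finite paths, goes back to Barras [Ba].

For $\nu\le\kappa_N$ and a groupoid $S$, put

$$\mathrm{Fam}_\nu=\sum_{A:U_\nu}(\mathrm{El}\,A\to U_\nu),\qquad T_\nu S=\sum_{(A,B):\mathrm{Fam}_\nu}\ \prod_{a:\mathrm{El}\,A}\ \prod_{b:\mathrm{El}(B\,a)}S .$$

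Let $\mathrm{Sig}_\nu$ be the limit of $1\leftarrow T_\nu1\leftarrow T_\nu^21\leftarrow\cdots$. Concretely, it is the subgroupoid of compatible sequences in $\prod_{n}T^n_\nu1$, where $n$ ranges over the PER of numerals. We omit the subscript when $\nu=\kappa_N$.

This is the usual construction of an M-type [AAG]. An arrow of $T_\nu S$ is a triple $(\alpha,\beta,\varphi)$, and $S$ occurs only as the codomain of $\varphi$. Exchanging the argument $n$ with the arguments of $\varphi$ therefore gives a tracked isomorphism $\mathrm{Sig}_\nu\cong T_\nu\mathrm{Sig}_\nu$.

A functor $I\to TI$ is a container on $I$ whose two families are given by functors into $U$. In particular, $\mathrm{Sig}$ carries a container. Iterating a functor $I\to TI$ gives a functor $\sigma:I\to\mathrm{Sig}$ that satisfies the hypotheses of Lemma 3.5(2) with equality. Hence

$$W_I=W_{\mathrm{Sig}}\circ\sigma.\tag{2}$$

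An arrow $(\alpha,\beta)$ of $\mathrm{Fam}$ has *constituents*, which are arrows of $U$ indexed by *addresses*. The constituent at the empty address is $\alpha$. For each value $x$ of $\mathrm{El}(\mathrm{src}\,\alpha)$, the constituent at $(x)$ is $\beta\,x$.

An arrow of $\mathrm{Sig}$ that unfolds to $(\alpha,\beta,\varphi)$ has these constituents, and also those of each $\varphi\,x\,y$, with addresses prefixed by $(x,y)$. An arrow of $H\in\{\mathrm{Fam},\mathrm{Sig}\}$ is determined by its constituents, and it lies in $H_\nu$ exactly when they all lie in $U_\nu$. For $\mathrm{Sig}$, both facts follow by induction on the level $n$ of the limit.

**Definition 4.3.** Consider the following tags, bases and families.

| $\tau$ | $H$ | $E$ | condition on an arrow $g$ of $H$ |
|---|---|---|---|
| $\mathsf{Pi}$ | Fam | the product | constituents at addresses of length 1 lie in $\mathbb S$ |
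| $\mathsf{Sigma}$ | Fam | the sum | all constituents lie in $\mathbb S$ |
| $\mathsf W$ | Sig | plain $W$ | constituents at addresses of even length lie in $\mathbb S$ |
| $\mathsf W^{\mathrm{sq}}$ | Sig | squashed $W$ | always satisfied |

If $g$ satisfies the condition, let $\tau(g)$ be the arrow $g\cdot{-}$ of $\mathbb S$. Otherwise let $\tau(g)=(L,g)$, where $L=(\tau,H_\nu,E|_{H_\nu})$ and $\nu$ is least with $g\in H_\nu$.

**Lemma 4.4.** Each $\tau$ is a functor $H\to U$ with $\mathrm{El}\circ\tau=E$. If all constituents of $g$ lie in $U_{\kappa_i}$, where $i\le N$, then so does $\tau(g)$.

*Proof.* Suppose that the constituents lie in $U_{\kappa_i}$. Each fibre of $\mathrm{El}$ over $U_{\kappa_i}$ has fewer than $\kappa_i$ values. By regularity there are fewer than $\kappa_i$ addresses of each length, and hence fewer than $\kappa_i$ in all. So $g\in H_\nu$ for some $\nu<\kappa_i$. By Lemmas 3.3, 3.5 and 4.2, $L$ is a chart in $V_{\kappa_i}$. The case $i=N$ covers every arrow of $H$.

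By Lemma 3.3(4), applied level by level for $\mathrm{Sig}$, each $H_\nu$ is a summand of $H$. So is the part that satisfies the condition. Over that part $E$ consists of PERs, by Lemmas 3.3(3) and 3.5(2, 3). Thus $\tau$ is well defined. The case distinction and the chart are constant on components, so $\tau$ preserves composition.

A tracker sends $m$ to $\langle o(m),d,m\rangle$. Here $o(m)$ is the interface computed by the programs of $E$, and $d$ is a dictionary for $H$. The same tracker works in both cases, so it need not decide the condition. ∎

### 4.3 Modeling equality

Let $x,y$ be objects of $\mathrm{El}\,A$. The PER $\mathsf{Id}(A,x,y)$ relates two programs when they realize the same arrow $x\to y$. By local modesty this relation is transitive, and its classes are exactly the arrows $x\to y$.

An arrow $(X,\alpha,\beta):(A,x,y)\to(A',x',y')$ acts on $e':x'\to y'$ by

$$(X,\alpha,\beta)\cdot e'=\alpha\,(X\cdot e')\,\beta^{-1}.\tag{3}$$

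This defines a family of PERs, and hence a functor into $\mathbb S$, whatever the size of $A$. Identity arrows give a section $\mathsf{refl}$.

**Lemma 4.5.** Consider the groupoid of tuples $h=(A,x,Q,v,y,e)$, where $Q:\Pi y.\,\mathsf{Id}(A,x,y)\to U$, $\ v:Q\,x\,\mathsf{refl}$ and $e:\mathsf{Id}(A,x,y)$. The family $Q\,y\,e$ has a section $\mathsf J$ that restricts to $v$ at $(y,e)=(x,\mathsf{refl})$.

*Proof.* Let $R$ be the endofunctor that replaces $(y,e)$ by $(x,\mathsf{refl})$. Let $k_h:h\to Rh$ have $e^{-1}$ as its fifth component and identities elsewhere. By (3), this is an arrow with the stated target, and $g\,k_{h'}=k_h\,R(g)$ for every $g:h\to h'$.

Put $\mathsf J(g)=k_h\cdot v(g)$. For composable $g,g'$,

$$\mathsf J(gg')=\mathsf J(g)\,\big((k_hR(g))\cdot v(g')\big)=\mathsf J(g)\,\big(g\cdot\mathsf J(g')\big).$$

So $\mathsf J$ is a section. On the image of $R$, the arrow $k_h$ is an identity. ∎

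### 4.4 Modeling cumulativity

Different codes can denote the same groupoid. To validate antisymmetry, we therefore refine inclusion.

For arrows $X,Y$ of $U$, write $X\subseteq Y$ if the groupoids at the source and target of $X$ are included in those of $Y$, compatibly with the two actions.

**Definition 4.6.** The relation $X\sqsubseteq Y$ is defined inductively. It holds if $X\subseteq Y$ and one of the following applies.

- $X=Y$, or $X\in\mathbb S$, or both are codes of sorts.
- $X=\tau(g)$ and $Y=\tau(g')$ both lie outside $\mathbb S$, with the same tag $\tau$. Every address of $g$ is an address of $g'$, and the two constituents there are related by $\sqsubseteq$.

**Lemma 4.7.** The relation $\sqsubseteq$ is a partial order. If $\tau(g)\subseteq\tau(g')$ and each constituent of $g$ is $\sqsubseteq$ the constituent of $g'$ at the same address, then $\tau(g)\sqsubseteq\tau(g')$.

*Proof.* Observe first that $X\sqsubseteq Y$ and $X\notin\mathbb S$ imply $Y\notin\mathbb S$. Also, when $\tau(g)\notin\mathbb S$, the chart of any constituent of $g$ lies in the transitive closure of the chart of $\tau(g)$. We may therefore argue by induction on the rank of charts.

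Suppose $X\sqsubseteq Y\sqsubseteq Z$. If $X\in\mathbb S$, or if either step is an equality, then $X\sqsubseteq Z$ at once. Otherwise all three have the same tag. For sorts we are done, and for the other tags we apply the induction hypothesis to the constituents.

Suppose $X\sqsubseteq Y\sqsubseteq X$. An arrow of $\mathbb S$, like the code of a sort, is determined by its groupoids and its action, and mutual inclusion makes these equal. In the remaining case the addresses agree, and the constituents agree by induction. Thus $X=Y$.

The last claim is immediate if $\tau(g)\in\mathbb S$. Otherwise some constituent of $g$ violates the condition of Definition 4.3. By the first observation, so does the corresponding constituent of $g'$, and the second clause applies. ∎

### 4.5 The interpretation

Let $o$ be a section over a groupoid $H$, with tracker $e$. For each value $x$ of $H$, choose a value $o(x)$ that represents the image of its class and has program $e\,|x|$. For all other values, put $o(x)=(\emptyset,e\,|x|)$. We call the resulting total map an *operation*. We fix operations for the following.

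- The codes of sorts, and $\mathsf{Pi}$, $\mathsf{Sigma}$, $\mathsf{Id}$, $\mathsf{refl}$ and $\mathsf J$.
- The codes $\mathsf{Fin}_n\in\mathbb S$. The values of $\mathsf{Fin}_n$ are the $n$ inequivalent selectors $(\emptyset,\lambda x_1\dots x_n.x_k)$.
- $\mathsf W$, $\sup$ and $\mathsf{rec}$, each in a plain and a squashed version.

For the last item, consider the groupoid of tuples

$$(I:U,\quad A:I\to U,\quad B:\Pi i.\,A\,i\to U,\quad r:\Pi i\,a.\,B\,i\,a\to I,\quad i:I).$$

It carries the evident container, whose functor changes only $i$. The operation $\mathsf W$ is $\sigma$ followed by the code of Definition 4.3. By (2), it denotes the family $W$ of this container. The operations $\sup$ and $\mathsf{rec}$ come from Lemma 3.5. For $\mathsf{rec}$, the tuple also contains $Q$ and $h$, with $Q$ valued in $\mathbb S$ in the squashed case.

*Extended terms* are built from variables, abstraction, application, pairs, projections, selectors, case analysis and operations. Let $|t|$ be the untyped λ-term obtained from $t$ by erasing annotations and replacing operations by their trackers. Case analysis erases to application of the selector to the branches.

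**Definition 4.8 (The model).** Let $\rho$ assign values to variables. We define a value $[\![t]\!]\rho$ whose program is $|t|$ with the programs of $\rho$ substituted.

Variables, application, pairs, projections and operations are interpreted directly. A case analysis takes the set part of the selected branch, or $\emptyset$ if its argument is not a selector. Finally,

$$([\![\lambda x:A.t]\!]\rho)^\circ=\{(v,w)\mid v\text{ is a value of }\mathrm{El}(\mathrm{src}\,[\![A]\!]\rho),\ w\in([\![t]\!]\rho[x\mapsto v])^\circ\}.$$

This set is empty if $[\![A]\!]\rho$ is not a value of $U$.

The interpretation is total and makes no reference to derivations. Induction on terms gives

$$[\![t[u/x]]\!]\rho=[\![t]\!]\rho[x\mapsto[\![u]\!]\rho].\tag{4}$$

Terms of pCuIC⁺ abbreviate extended terms. A sort stands for its code, $\Pi x:A.B$ stands for $\mathsf{Pi}(A,\lambda x:A.B)$, and a let-binding is unfolded.

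For a block, we read telescopes as iterated sums ending in $\mathsf{Fin}_1$. The letters $d,c,k$ range over suitable types $\mathsf{Fin}_n$, and patterns abbreviate projections and case analysis. Following the standard reduction to containers [AG+], put

$$\begin{aligned}
I&=\Sigma d.\,\Sigma p:P.\,Z_d,\\
A\langle d,p,z\rangle&=\Sigma c.\,\Sigma x:X_c.\,\mathsf{Id}(Z_d,u_c,z),\\
B\langle d,p,z\rangle\langle c,x,e\rangle&=\Sigma k.\,Y_{ck},\\
r\langle d,p,z\rangle\langle c,x,e\rangle\langle k,y\rangle&=\langle d_{ck},q_{ck},w_{ck}\rangle.
\end{aligned}$$

We use the version of $\mathsf W$ that matches the kind of the block. Omitting evident annotations and arguments, define

$$\begin{aligned}
D.d&=\lambda p\,z.\ \mathsf W(I,A,B,r,\langle d,p,z\rangle),\\
D.c&=\lambda p\,x\,f.\ \sup\big\langle\langle c,x,\mathsf{refl}\,u_c\rangle,\ \lambda\langle k,y\rangle.\,f_k\,y\big\rangle,\\
\mathsf{Elim}_d(Q;h)&=\lambda p\,z\,t.\ \mathsf{rec}(\bar Q,\bar h,\langle d,p,z\rangle,t).
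\end{aligned}$$

Here $\bar Q\langle d,p,z\rangle=Q_d\,p\,z$. The term $\bar h\,\langle d,p,z\rangle\,\langle c,x,e\rangle\,\varphi\,\psi$ applies $\mathsf J$ to $e$, with motive $\lambda z\,e.\ Q_d\,p\,z\,(\sup\langle\langle c,x,e\rangle,\varphi\rangle)$ and base case

$$h_c\,p\,x\ (\lambda y.\,\varphi\langle k,y\rangle)_k\ (\lambda y.\,\psi\langle k,y\rangle)_k .$$

### 4.6 Proof of soundness

A context denotes a groupoid whose values we read as environments. An extended term $A$ is a *type* over $\Gamma$ if $\rho\mapsto[\![A]\!]\rho$ represents a functor $[\![\Gamma]\!]\to U$. That is, it sends every value of an arrow to a value of the image of that arrow. We also write $A$ for this functor.

The empty context denotes $1$, and $[\![\Gamma,x:A]\!]=[\![\Gamma]\!].(\mathrm{El}\circ A)$. For a definition $x:=t:A$, we keep only those values whose last component is equivalent to $[\![t]\!]\rho$. Declaring a block leaves the groupoid unchanged, but requires the premises of the declaration to be valid.

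Validity is defined as follows, where $A$ and $B$ must be types.

- $\Gamma\models t:A$ if $\rho\mapsto[\![t]\!]\rho$ represents a section of $\mathrm{El}\circ A$.
- $\Gamma\models t\equiv t':A$ if both terms represent the same section.
- $\Gamma\models A\preceq B$ if $A(g)\sqsubseteq B(g)$ for every arrow $g$ of $[\![\Gamma]\!]$.

Trackers are always supplied by erasure. Note that $\Gamma\models A:s$ says exactly that $A$ is a functor into $[\![s]\!]$.

**Theorem 4.9 (Soundness).** Every well-formed context has a denotation, and every derivable judgement is valid.

*Proof.* We use induction on derivations.

*Structural rules.* By (4), weakening and substitution are reindexing along functors between contexts. Equal terms induce the same functor. This gives the rules for variables, local definitions and congruence. It also shows that an operation, applied to valid arguments, satisfies the typing and the equations of the section that defines it.

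*Sorts and products.* The rules for sorts follow from Lemma 4.2. By Lemma 3.3(1), the pair $(A,\lambda x:A.B)$ represents a functor into $\mathrm{Fam}$. Lemma 4.4 then gives predicative formation. If $B$ is valued in $\mathbb S$, the condition for $\mathsf{Pi}$ holds, which gives impredicative formation.

For $v$ in the domain we have $([\![\lambda x:A.t]\!]\rho)\,v=[\![t]\!]\rho[x\mapsto v]$. Thus abstraction and application implement the bijection of Lemma 3.3(1). This gives their typing and congruence rules, β and η. Sums are treated in the same way, and satisfy surjective pairing.

*Case analysis.* A context $\Gamma,k:\mathsf{Fin}_n,\Delta$ denotes the disjoint union of its $n$ instances. A judgement in it is therefore valid exactly when its $n$ instances are valid.

*Subtyping.* Reflexivity, transitivity and antisymmetry follow from Lemma 4.7. If $\Gamma\models A\preceq B$, then $\mathrm{El}\circ A\subseteq\mathrm{El}\circ B$, which gives subsumption. Lemmas 3.3(4) and 4.7 give covariance of products in the codomain, and of sums in both arguments.

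If $A\preceq A'$ and $x,y:A$, a realizer of an arrow $x\to y$ in $A$ also realizes its image in $A'$. By (3), it follows that $\mathsf{Id}(A,x,y)\preceq\mathsf{Id}(A',x,y)$, compatibly with $\mathsf{refl}$.

*Formation of inductive types.* The preceding cases show that $I,A,B,r$ are valid. Recall that $\mathsf{Id}$ and $\mathsf{Fin}_n$ lie in $\mathbb S$.

- For a block in $\mathsf{Type}_i$, both $A$ and $B$ are valued in $U_{\kappa_i}$. Every constituent of the unfolded container is an output of $A$ or $B$, so Lemma 4.4 applies. The size of $I$ plays no role.
- For a plain block in a small sort, $A$ is valued in $\mathbb S$, so the condition for $\mathsf W$ holds.
- A squashed block always lands in $\mathbb S$.

The typing of constructors follows from that of $\sup$.

*Eliminators.* Since $B$ and $r$ do not depend on $z$ or $e$, the motive of $\mathsf J$ in $\bar h$ is well typed. Its base case has the required type because $\lambda\langle k,y\rangle.\,\varphi\langle k,y\rangle\equiv\varphi$, by case analysis and η. For a squashed block the motives lie in $\mathbb S$, as Lemma 3.5(1) requires. Equation (ι) follows from the equation for $\mathsf{rec}$, the equation for $\mathsf J$ at $\mathsf{refl}$, and βη.

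*Cumulativity of inductive types.* Put $I_0=\Sigma d.\,\Sigma p:P_0.\,Z_d$. By the premises of Section 2.3, the identity on values represents maps $j:I_0\to I$ and $j':I_0\to I'$.

Restrict $A$ and $B$ along $j$, and put $r_0=\langle d_{ck},q^0_{ck},w_{ck}\rangle$. This is a container on $I_0$, and Lemma 3.5(2) gives $W_0=W\circ j$. Covariance of sums and of $\mathsf{Id}$ gives $A\circ j\preceq A'\circ j'$. Over $A\circ j$, the equality premises identify $B$ with $B'$, and $j'\circ r_0$ with $r'$. Lemma 3.5(2) now gives $W\circ j\subseteq W'\circ j'$.

By induction on the length of addresses, the same facts show that the constituents of $\sigma\circ j$ are $\sqsubseteq$ those of $\sigma'\circ j'$. Lemma 4.7 then yields the subtyping rule. The constructors agree because the inclusions preserve $\sup$ and $\mathsf{refl}$. ∎

### 4.7 The model and axioms of type theory

**Lemma 4.10.** FE, UA(Prop) and UA(Set) have sections in the model.

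*Proof.* Both $\mathsf{Id}$ and `eq` satisfy the rules of identity types, so they are equivalent by maps preserving reflexivity. Likewise $\mathsf{Sigma}$ is equivalent to the inductive sum. FE is invariant under these replacements, and so is UA in the presence of FE. We may therefore work with $\mathsf{Id}$ and $\mathsf{Sigma}$.

Consider a map between families of PERs that is bijective on each fibre, and whose inverses are tracked uniformly in the base. The inverses commute with the actions, so they form a map of families. Reflexivity proofs then show that the original map is an equivalence. We apply this observation twice.

For FE, the elements of $\mathsf{Id}(f,f')$ are the arrows $F:f\to f'$. By (3), the elements of $\Pi x.\,\mathsf{Id}(f\,x,f'x)$ are the tracked families $\theta$ satisfying

$$\theta_a=f(\alpha)\,(\alpha\cdot\theta_b)\,f'(\alpha)^{-1}.$$

These are the natural transformations. By the formula for $\mathsf J$, the canonical map sends $F$ to the family $\theta_a=F(a)$. Its inverse is tracked, being given by $F(\alpha)=\theta_a f'(\alpha)$.

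For UA, let $A$ and $B$ be PERs. An identity type of a PER has one element if its endpoints are equal, and none otherwise. Hence an element of $A\simeq B$ is determined by its underlying function, which can be any tracked bijection with a tracked inverse. By the formula for $\mathsf J$, the canonical map sends an arrow $e:A\to B$ of $\mathbb S$ to the bijection $e^{-1}\cdot{-}$. It is therefore bijective. A realizer of an equivalence contains trackers in both directions. Together with the trivial dictionary, these form an interface, so the inverse of the canonical map is tracked. ∎

*Proof of Theorem 1.1.* (1) By Lemma 4.10, any finite context of these axioms denotes a nonempty groupoid. The type $\Pi X:\mathsf{Prop}.X$ is empty, because the empty PER is an object of $\mathbb S$. By Theorem 4.9, it has no term in such a context.

(2) Under UA(Set), negation gives a proof of $\mathsf{bool}=\mathsf{bool}$ along which transport sends $\mathsf{true}$ to $\mathsf{false}$. UIP at $\mathsf{Set}:\mathsf{Type}_0$ would then give $\mathsf{true}=\mathsf{false}$, which is refutable. By (1), UIP is not provable from FE.

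For irrefutability, modify Definition 4.1. Keep only the identity arrows of $\mathbb S$, and only the charts whose base and fibres have no other arrows than identities. All our constructions preserve this property, so soundness and the proof of FE go through unchanged. In the resulting model every $e:x=x$ equals $\mathsf{refl}$, so UIP holds. ∎

Our model validates UIP for all types in small sorts, including the equality types themselves. It therefore leaves open whether the calculus proves that every type is a 1-type.

## 5 Inconsistency of univalence above Set

We now reason inside the calculus. Let $\mathcal U=\mathsf{Type}_i$ and assume UA($\mathcal U$). The idea is that equality in Prop makes every automorphism group small, while some such group is too large. Bezem, Coquand, Dybjer and Escardó [BCDE] construct groups that are too large for a predicative universe. Here we use the group of stable propositions.

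Univalence gives function extensionality for families in $\mathcal U$ over types in $\mathcal U$ [UF, §4.9]. Put

$$\Omega=\Sigma X:\mathcal U.\ (\Pi x\,y:X.\,x=y)\times(\neg\neg X\to X).$$

We identify an element of $\Omega$ with its first component. By univalence and function extensionality, equality in $\Omega$ is equivalent to logical equivalence. In particular, $\Omega$ is a set.

**Lemma 5.1.** There is a type $B:\mathsf{Prop}$ with maps $\mathsf{up}:\Omega\to B$ and $\mathsf{down}:B\to\Omega$ such that $\mathsf{down}(\mathsf{up}\,X)=X$.

*Proof.* We first find a copy of $\Omega$ in $\mathcal U$, by a retract argument of the kind used in [dJE]. Define $s:\Omega\to\mathsf{Prop}$ and $r:\mathsf{Prop}\to\Omega$ by

$$s\,X=(X=_{\mathcal U}\mathsf{unit}),\qquad r\,P=\neg\neg P .$$

Univalence gives $s\,X\leftrightarrow X$, and hence $r(s\,X)=X$. Let $A=\Sigma P:\mathsf{Prop}.\ s(r\,P)=P$. This type lies in $\mathcal U$, because Prop does. Contracting singletons gives

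$$A\ \simeq\ \Sigma P.\,\Sigma X.\,(r\,P=X)\times(s\,X=P)\ \simeq\ \Sigma X.\ r(s\,X)=X\ \simeq\ \Omega .$$

The last step uses that $\Omega$ is a set. Call the composite $\phi$.

For $X:\Omega$, the map $Y\mapsto(X\leftrightarrow Y)$ is an involution of $\Omega$. Indeed, $(X\leftrightarrow(X\leftrightarrow Y))\leftrightarrow Y$ is a classical tautology and is stable under double negation, so it is provable. Conjugating by $\phi$ gives an equivalence $e_X:A\simeq A$.

Put $B=(A=_{\mathcal U}A)$, which lies in Prop. Let $\mathsf{up}\,X$ be the equality that corresponds to $e_X$ under univalence. Let $\mathsf{down}\,b$ be the image under $\phi$ of the transport of $\phi^{-1}(\top)$ along $b$. Then $\mathsf{down}(\mathsf{up}\,X)=(X\leftrightarrow\top)=X$. ∎

*Proof of Theorem 1.2.* We run Coquand's variation [Co] of Hurkens's paradox [Hu], with $B$ as the type of truth values. Write $[b]$ for $\mathsf{down}\,b$.

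For $X:\mathsf{Prop}$, let $TX=(X\to B)\to B$, which lies in Prop. On maps, let $T f\,u\,p=u\,(p\circ f)$. Define

$$M=\Pi X:\mathsf{Prop}.\,(TX\to X)\to X,$$

$$\mathsf{in}\,u=\lambda X\,f.\ f\,\big(T(\lambda a.\,a\,X\,f)\,u\big),\qquad \mathsf{out}\,a=a\,(TM)\,(T\,\mathsf{in}),\qquad \delta=\mathsf{in}\circ\mathsf{out}.$$

Here $M:\mathsf{Prop}$ by impredicativity. By β-conversion,

$$\mathsf{out}\,(\mathsf{in}\,u)\,p\equiv u\,(p\circ\delta),\qquad \mathsf{out}\,(\delta x)\,p\equiv\mathsf{out}\,x\,(p\circ\delta).$$

Now put

$$p_0\,x=\mathsf{up}\big(\Pi p.\ [p(\delta x)]\to\neg[\mathsf{out}\,x\,p]\big),\qquad u_0\,p=\mathsf{up}\big(\Pi x.\ [p\,x]\to\neg[\mathsf{out}\,x\,p]\big),\qquad x_0=\mathsf{in}\,u_0 .$$

Both arguments of $\mathsf{up}$ are products of negations, so they belong to $\Omega$. By Lemma 5.1, we may unfold $[p_0\,x]$ and $[u_0\,p]$ to these products. We obtain the following in turn.

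1. $[p_0\,x]\to[p_0(\delta x)]$, by instantiating the hypothesis at $p\circ\delta$.
2. $[u_0\,p]\to[u_0(p\circ\delta)]$, by instantiating the hypothesis at $\delta x$.
3. $[p\,x_0]\to\neg[u_0\,p]$. Indeed, instantiating $[u_0\,p]$ at $x_0$ gives $\neg[u_0(p\circ\delta)]$, which contradicts step 2.
4. $[u_0\,p_0]$. Given $[p_0\,x]$, instantiate it at $p_0$ and use step 1.
5. $[p_0\,x_0]$, by step 3 applied to $p\circ\delta$.

Steps 4 and 5 contradict step 3 for $p=p_0$. ∎

## References

- [AAG] M. Abbott, T. Altenkirch, N. Ghani. Containers: constructing strictly positive types. *Theoret. Comput. Sci.* 342, 2005.
- [Ac] P. Aczel. On relating type theories and set theories. *TYPES '98*, LNCS 1657, 1999.
- [AG+] T. Altenkirch, N. Ghani, P. Hancock, C. McBride, P. Morris. Indexed containers. *J. Funct. Program.* 25, 2015.
- [Ba] B. Barras. *Semantical Investigations in Intuitionistic Set Theory and Type Theories with Inductive Families.* Habilitation thesis, 2012.
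- [BB] F. Barbanera, S. Berardi. Proof-irrelevance out of excluded-middle and choice in the calculus of constructions. *J. Funct. Program.* 6, 1996.
- [BCDE] M. Bezem, T. Coquand, P. Dybjer, M. H. Escardó. There are more groups in the next universe. arXiv:2612.44753.
- [BG+] A. Bauer, J. Gross, P. L. Lumsdaine, M. Shulman, M. Sozeau, B. Spitters. The HoTT library: a formalization of homotopy type theory in Coq. *CPP*, 2017.
- [Co] T. Coquand. A variation of Reynolds-Hurkens paradox. arXiv:2308.16726.
- [dJE] T. de Jong, M. H. Escardó. On small types in univalent foundations. *Log. Methods Comput. Sci.* 19, 2023.
- [Ge] H. Geuvers. Non-derivability results in polymorphic dependent type theory. arXiv:2603.04014.
- [HS] M. Hofmann, T. Streicher. The groupoid interpretation of type theory. In *Twenty-Five Years of Constructive Type Theory*, Oxford University Press, 1998.
- [Hu] A. J. C. Hurkens. A simplification of Girard's paradox. *TLCA*, 1995.
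- [Lu] Z. Luo. *Computation and Reasoning.* Oxford University Press, 1994.
- [LW] P. L. Lumsdaine, M. A. Warren. The local universes model: an overlooked coherence construction for dependent type theories. *ACM Trans. Comput. Log.* 16, 2015.
- [Sh] M. Shulman. Univalence versus extraction. Homotopy Type Theory blog, 22 January 2012.
- [Sp] S. L. Speight. Groupoidal realizability for intensional type theory. arXiv:2405.19095.
- [TS] A. Timany, M. Sozeau. Consistency of the predicative calculus of cumulative inductive constructions (pCuIC). arXiv:1710.03912.
- [Ue] T. Uemura. Cubical assemblies, a univalent and impredicative universe and a failure of propositional resizing. *TYPES*, 2018.
- [UF] The Univalent Foundations Program. *Homotopy Type Theory: Univalent Foundations of Mathematics.* 2013.
- [vdB] B. van den Berg. Univalent polymorphism. *Ann. Pure Appl. Logic* 171, 2020.
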